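# A Short Proof of the Linear-Time Approximation Scheme for Univariate Piecewise Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In univariate piecewise polynomial regression, $n$ data points are fitted by polynomials of a fixed degree on disjoint intervals. The loss is the total squared error plus a penalty $\lambda$ for each interval. Lokshtanov, Suri and Xue (ESA 2021) showed that, for sorted input and unit-cost arithmetic, the minimum loss can be approximated within a factor $1+\varepsilon$ in $O(\frac n\varepsilon\log\frac1\varepsilon)$ time.

We give a short, self-contained proof of this theorem. The algorithm is the textbook dynamic program with one added rule for forgetting a candidate breakpoint. Its analysis consists of one induction and one counting argument, and needs no structure theorem for near-optimal solutions, no rounding of costs and no sliding windows. The same algorithm approximates the minimum loss in one pass over the sorted data while storing only $O(\frac1\varepsilon\log\frac1\varepsilon)$ numbers.

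**Keywords and phrases** Segmented least squares, Piecewise polynomial, Approximation scheme, Dynamic programming

## 1 Introduction

When one polynomial cannot describe a data set well, a standard remedy is to cut the $x$-axis into intervals and fit a polynomial on each. More intervals can only lower the error, so each interval is charged a fixed price, and the data then decide how many are worth paying for.

Formally, fix an integer $g\ge 0$. The input is a penalty $\lambda>0$ and points $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^2$. A *fit* $f$ consists of some number $k$ of disjoint intervals, called *pieces*, that cover all the $x_i$, together with a polynomial of degree at most $g$ on each piece. A piece may be a single point. The *loss* of $f$ is

$$\lambda k+\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2,$$

and $\mathsf{opt}$ denotes the minimum loss. (For $\lambda=0$ the problem is trivial: give each distinct $x$-value its own piece.) Throughout, arithmetic operations and comparisons on real numbers take unit time, and hidden constants depend only on $g$.

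Dynamic programming finds an optimal fit in $O(n^2)$ time. Lokshtanov, Suri and Xue [8] proved that linear time suffices for any fixed accuracy. The purpose of this paper is a simpler proof of that result. Their separate results on bivariate data are not treated here.

▶ **Theorem 1** ([8, Theorem 1]). *Fix the degree $g$ and let $0<\varepsilon\le\frac12$. Given $n$ points sorted by $x$-coordinate, with ties allowed, a fit of loss at most $(1+\varepsilon)\cdot\mathsf{opt}$ can be computed in $O(\frac n\varepsilon\log\frac1\varepsilon)$ time.*

For larger $\varepsilon$, run the algorithm with $\varepsilon=\frac12$.

The proof in [8] prepares its dynamic program in three steps. It subdivides the expensive pieces of an optimal fit. It then transforms the result into a fit made of "canonical" intervals, which are defined by a geometric sequence of error thresholds. Finally, it finds these intervals with one sliding window per threshold.

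We carry out none of these steps. Our dynamic program keeps a single list of candidate breakpoints, and in each round it adds one candidate and deletes at most one. A single inequality governs deletion. When it holds, the deletion is harmless (Lemma 4). When it fails everywhere, the list is short (Lemma 5). An optimal fit enters only at the end, in a telescoping sum. Since the algorithm never returns to earlier data points, we also get the following.

▶ **Corollary 2.** *Under the assumptions of Theorem 1, a value between $\mathsf{opt}$ and $(1+\varepsilon)\cdot\mathsf{opt}$ can be computed in one pass over the sorted points, storing $O(\frac1\varepsilon\log\frac1\varepsilon)$ numbers and using $O(\frac1\varepsilon\log\frac1\varepsilon)$ worst-case time per point.*

**Related work.** The exact dynamic program goes back to Bellman [1]; for the penalized form see Jackson et al. [6]. Killick, Fearnhead and Eckley [7] prune its candidate list using the superadditivity of the error, which we also rely on. Their method is exact but quadratic in the worst case. See Romano et al. [11] for recent work on exact pruning.

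The closest relatives of the proof in [8] come from data compression. Ferragina, Nitto and Venturini [4] approximate optimal partitions using geometric thresholds and sliding windows. Ottaviano and Venturini [9] add a cap on the cost of a piece and obtain $O(n\log_{1+\varepsilon}\frac1\varepsilon)$ time for their partitioning problem (see also [10, Section 2.1]). Their method thus has the same three steps as [8]. From [8, 9] we borrow the observation that a piece of cost about $\lambda/\varepsilon$ can afford one more cut.

The closest relatives of our algorithm come from segmentation into a prescribed number $k$ of pieces. Guha, Koudas and Shim [5] keep only breakpoints whose prefix costs are well separated. Tatti [12, Section 5] obtains $O(nk^2/\varepsilon)$ time by deleting the middle one of three consecutive candidates when the outer two have close prefix costs. The same device underlies the smooth histograms of Braverman and Ostrovsky [2], which build on the exponential histograms of Datar et al. [3]. We take this device from them, along with the usual way of analyzing it through gaps and alternate list entries. Our contribution is the deletion test $(\ast)$ below and its analysis, which give a list length independent of $n$, of $k$ and of the magnitude of the data.

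**Organization.** Section 2 sets up notation. Section 3 presents the algorithm and proves Theorem 1. Two standard facts about least squares, superadditivity and constant-time evaluation, are proved in Appendices A and B. Corollary 2 is derived in Appendix B.

## 2 Notation and basic concepts

Let $z_1<\dots<z_m$ be the distinct values among the $x_i$, so that $m\le n$. For integers $0\le a<b\le m$, let $I(a,b)=\{i: z_{a+1}\le x_i\le z_b\}$ and define

$$\delta(a,b)=\min_{\deg p\le g}\ \sum_{i\in I(a,b)}\bigl(y_i-p(x_i)\bigr)^2\qquad\text{and}\qquad w(a,b)=\lambda+\delta(a,b).$$

After $O(n)$ preprocessing, $w(a,b)$ and a minimizing polynomial can be computed in $O(1)$ time from prefix sums (Appendix B).

A *chain* is a sequence of integers $0=t_0<t_1<\dots<t_k=m$, and its *weight* is $\sum_{j=1}^k w(t_{j-1},t_j)$. A chain yields a fit whose loss equals its weight: use a best polynomial on each interval $[z_{t_{j-1}+1},z_{t_j}]$. Conversely, the pieces of any fit divide $z_1,\dots,z_m$ into consecutive runs, and these form a chain whose weight is at most the loss. Hence $\mathsf{opt}$ is the minimum weight of a chain.

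Besides $\delta\ge0$, the analysis uses only the fact that cutting a piece cannot increase its squared error.

▶ **Lemma 3.** *If $0\le a<b<c\le m$, then $\delta(a,b)+\delta(b,c)\le\delta(a,c)$. In particular, $\delta(a,b)+w(b,c)\le w(a,c)$ and $w(a,b)\le w(a,c)$.*

## 3 A linear-time approximation scheme with one deletion rule

The exact dynamic program computes $F(t)=\min_{c<t}\{F(c)+w(c,t)\}$. Algorithm 1 takes this minimum only over a list $L$, kept in increasing order. Three consecutive entries $a<b<c$ of $L$ are called *crowded in round $t$* if

$$\min\{\,2\lambda,\ F(c)-F(a)\,\}\ \le\ \varepsilon\, w(c,t).\tag{$\ast$}$$

Intuitively, the left side bounds the price of starting the last piece at $c$ instead of somewhere between $a$ and $c$. The right side is the slack that this piece provides.

**Algorithm 1** Pruned-Regression

```
1  F(0) ← 0 and L ← (0)
2  for t from 1 to m do                                      ▷ round t
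3      F(t) ← min { F(c) + w(c,t) : c ∈ L } and π(t) ← a minimizing c
4      if L has a crowded triple a < b < c then pick one and delete its b
5      append t to L
6  return the chain m, π(m), π(π(m)), …, 0, in reverse order
```

By Line 3, the returned chain has weight $F(m)$. Let $L_t$ be the list at the start of round $t$. Line 4 never deletes the first or last entry, so $L_t$ begins with $0$ and ends with $t-1$.

Note also that *$F$ is nondecreasing*. Indeed, let $c=\pi(t+1)$. If $c=t$, then $F(t+1)=F(t)+w(t,t+1)\ge F(t)$. Otherwise $c\in L_t$, and Lemma 3 gives $F(t+1)=F(c)+w(c,t+1)\ge F(c)+w(c,t)\ge F(t)$.

The first lemma says that $F(t)$ competes with every earlier index, including the deleted ones.

▶ **Lemma 4.** *For all $0\le s<t\le m$, we have $F(t)\le F(s)+(1+\varepsilon)\,w(s,t)$.*

**Proof.** We use strong induction on $t$. If $s\in L_t$, as is always the case for $t=1$, the claim follows from Line 3.

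Otherwise $a<s<c$ for two neighbors $a,c$ in $L_t$. When $c$ was appended, its left neighbor was $c-1\neq a$. So $a$ and $c$ became neighbors through a deletion, in some round $t'$ with $c<t'<t$. By $(\ast)$ and Lemma 3,

$$\min\{2\lambda,\ F(c)-F(a)\}\le\varepsilon\,w(c,t')\le\varepsilon\,w(c,t).$$

Put $D=F(c)-F(s)-(1+\varepsilon)\,\delta(s,c)$. The induction hypothesis for the pair $s<c$ says that $D\le(1+\varepsilon)\lambda\le2\lambda$. Since $F(s)\ge F(a)$, we also have $D\le F(c)-F(a)$. Therefore $D\le\varepsilon\,w(c,t)$. Using $c\in L_t$ and then Lemma 3,

$$\begin{aligned}
F(t)&\le F(c)+w(c,t)\\
&=F(s)+(1+\varepsilon)\,\delta(s,c)+D+w(c,t)\\
&\le F(s)+(1+\varepsilon)\bigl(\delta(s,c)+w(c,t)\bigr)\\
&\le F(s)+(1+\varepsilon)\,w(s,t).\qquad\blacktriangleleft
\end{aligned}$$

The second lemma says that the list stays short.

▶ **Lemma 5.** *The list always has fewer than $5+2\log_{1+\varepsilon/2}(4/\varepsilon)=O(\frac1\varepsilon\log\frac1\varepsilon)$ entries.*

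**Proof.** The list grows only in a round with no crowded triple, and then by one entry. Consider such a round $t$, and write $L_t$ as $c_0>c_1>\dots>c_{\ell-1}$. We may assume $\ell\ge3$. Put $h_i=\lambda+F(t)-F(c_i)$. By the monotonicity of $F$ and Line 3,

$$\lambda\le h_i\le\lambda+w(c_i,t)\le 2\,w(c_i,t).$$

For $0\le i\le\ell-3$, the triple $c_{i+2}<c_{i+1}<c_i$ is not crowded, so

$$\min\{2\lambda,\ h_{i+2}-h_i\}>\varepsilon\,w(c_i,t)\ge\tfrac\varepsilon2\,h_i .$$

That is, $h_i<4\lambda/\varepsilon$ and $h_{i+2}>(1+\frac\varepsilon2)h_i$. Taking $j=\lfloor(\ell-3)/2\rfloor$, we obtain

$$(1+\tfrac\varepsilon2)^j\,\lambda\le h_{2j}<4\lambda/\varepsilon .$$

Thus $j<\log_{1+\varepsilon/2}(4/\varepsilon)$, and the length after the round is $\ell+1\le 2j+5$. ◀

To finish, let $t_0<\dots<t_k$ be a chain of weight $\mathsf{opt}$. By Lemma 4,

$$F(m)=\sum_{j=1}^k\bigl(F(t_j)-F(t_{j-1})\bigr)\le(1+\varepsilon)\sum_{j=1}^k w(t_{j-1},t_j)=(1+\varepsilon)\cdot\mathsf{opt}.$$

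Each of the $m\le n$ rounds scans the list twice and spends $O(1)$ time per entry. By Lemma 5, a round therefore takes $O(\frac1\varepsilon\log\frac1\varepsilon)$ time. The preprocessing and the conversion of the returned chain into a fit take $O(n)$ time. This proves the theorem.

▶ **Theorem 1.** *Fix the degree $g$ and let $0<\varepsilon\le\frac12$. Given $n$ points sorted by $x$-coordinate, with ties allowed, a fit of loss at most $(1+\varepsilon)\cdot\mathsf{opt}$ can be computed in $O(\frac n\varepsilon\log\frac1\varepsilon)$ time.*

## Appendix

### A Proof of Lemma 3

Let $p$ attain $\delta(a,c)$. The set $I(a,c)$ is the disjoint union of $I(a,b)$ and $I(b,c)$. The squared error of $p$ is at least $\delta(a,b)$ on the first part and at least $\delta(b,c)$ on the second, which proves the first inequality. The other two follow by adding $\lambda$ and using $\delta(b,c)\ge0$. ◀

### B Implementation details

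**Evaluating $w$.** Let $P(t)$ be the vector of the sums of $x_i^r$ (for $0\le r\le 2g$), of $x_i^ry_i$ (for $0\le r\le g$) and of $y_i^2$, taken over $i\in I(0,t)$, with $P(0)=0$. One scan of the sorted input computes all these vectors in $O(n)$ time. The difference $P(b)-P(a)$ supplies

$$M_{rq}=\sum_{i\in I(a,b)}x_i^{r+q},\qquad v_r=\sum_{i\in I(a,b)}x_i^ry_i,\qquad Y=\sum_{i\in I(a,b)}y_i^2\qquad(0\le r,q\le g).$$

The polynomial with coefficient vector $\beta$ has squared error $Y-2\beta^{\mathsf T}v+\beta^{\mathsf T}M\beta$ on $I(a,b)$. This is a convex quadratic bounded below, so it attains its minimum, and its minimizers are exactly the solutions of $M\beta=v$. Gaussian elimination finds one in $O(1)$ time, even when $M$ is singular. Then $w(a,b)=\lambda+Y-\beta^{\mathsf T}v$.

**Proof of Corollary 2.** Maintain the running sums as the points arrive, and store $F(c)$ and $P(c)$ only for $c\in L$. Execute round $t$ when the first point with $x>z_t$ arrives, before adding that point to the sums, or when the input ends. At that moment the running sums equal $P(t)$, and Lines 3–5 need nothing else. Lemma 5 gives the bounds on space and on time per point. The output $F(m)$ is the weight of a chain, so it is at least $\mathsf{opt}$, and Section 3 shows that it is at most $(1+\varepsilon)\cdot\mathsf{opt}$. ◀
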